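\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\Off}{\mathrm{Off}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Does It Cost to Choose the Pairs in Advance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference data for post-training are often ordered in one batch, before any label has been seen. We determine what this costs relative to the best adaptive labeling strategy. We assume Bradley--Terry labels, a centered Gaussian prior with arbitrary correlations and reward gaps of bounded variance, and $K$ completions per prompt. For reward maximization, a batch $K^\alpha$ times as large as the adaptive budget always recovers a fraction $\sqrt\alpha-o(1)$ of the adaptive improvement over the reference policy. The constant $\sqrt\alpha$ is exact for every $\alpha\in(0,1]$. For the KL-regularized objective, at any regularization strength, we give a polynomial-time greedy design that recovers a fraction $1-\varepsilon$ with overhead $K^{1+o(1)}\varepsilon^{-5}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient method needs overhead $\Omega(K/\log K)$ to guarantee any constant fraction. Our guarantees hold at every labeling budget and do not depend on the feature dimension or the number of prompts.
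\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) and Direct Preference Optimization (DPO) \citep{rafailov} improve a reference policy using human judgments on pairs of completions. Annotation is slow to organize, so it is attractive to generate a pool of completions, select all the pairs at once, and send them out together.

\citet{han} formulate this offline curation problem, with the value of the trained policy as the objective. They bound the optimality gap above and below by multiples of a trace criterion, and they propose to minimize that criterion at the reference parameter. Their upper bound applies once the budget exceeds the dimension of the model, and their plug-in design is justified when the optimal parameter is near the reference. Both bounds concern designs fixed in advance.

This leaves open whether fixing the design in advance is a good decision. An adaptive learner can drop a prompt once it is settled, stop comparing completions that have fallen behind, and use a label on one prompt to decide what to ask about another. Its advantage could grow with the number of prompts or with the dimension, both of which are enormous for language models. We ask how many offline labels replace one adaptive label, and which pairs those labels should be spent on.

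\textbf{Contributions.} We work in the Bayesian version of the problem and measure a procedure by its \emph{gain}, the expected improvement over the reference policy. First, we find the exact worst-case exchange rate for reward maximization: $K^\alpha$ times as many offline labels buy a fraction $\sqrt\alpha$ of the optimal adaptive gain, as $K\to\infty$. Second, we give an efficient design that nearly matches every adaptive procedure under the KL-regularized objective. Its overhead is nearly linear in $K$, which is optimal. For pools of bounded size and fixed accuracy, interaction therefore saves only a constant factor in labels. Third, we show that no efficient method can guarantee a constant fraction of the optimum with much less overhead. We also show that the trace criterion can need unbounded overhead, even when $K=2$.

\subsection{Literature Review}

\textbf{Design for preference learning} has mostly been analyzed through error bounds that depend on the dimension. This includes offline designs \citep{mukherjee,han}, two-round designs \citep{kim}, and active query selection \citep{das,zhao}. For linear bandits, \citet{maiti} compare the minimax complexities of adaptive and fixed designs. Our benchmark is the best adaptive procedure for the given instance and the given budget. \citet{aouad} study the gain from offline comparisons when rewards are independent Gaussians, and they list adaptive collection as a direction for future work. The counting argument in our tightness example is a version of theirs.

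\textbf{Bayesian ranking and selection} is the analogous problem with one prompt and direct observations. Sequential rules for correlated Gaussian priors go back to \citet{fpd}. The value of information is not concave \citep{fp}, and general bounds on adaptivity gaps depend on a submodularity ratio of the instance \citep{fujii}. Some restriction on the prior is needed. \citet[Theorem 4.1]{guha} give non-Gaussian priors on $K$ arms for which a fixed design with $\lambda$ times the budget obtains only a fraction $O(\sqrt{\lambda/K})$ of the adaptive value. \citet{paesleme} maximize sums of Gaussian maxima when variances can be assigned directly.

Several \textbf{techniques} below are borrowed. Simulating an adaptive policy to obtain a fixed one is standard in stochastic probing \citep{gupta}. Our choice of a block of simulations resembles correlation rounding \citep{rt}. Rejection sampling as a way to reproduce a correlation is from \citet{harsha}, and \citet{liu} relates Gaussian suprema to couplings of bounded information. Greedy Bayesian A-optimal design is analyzed by \citet{bian}, and greedy descent in Gaussian trees by \citet{abm}. We debias by random truncation \citep{rhee}, and our hardness proof uses a partition gadget in the manner of \citet{feige}.

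\section{Problem definition}

\paragraph{Post-training objective.} There are finitely many prompts $x$, with weights $w_x\ge0$ summing to one. Each has a finite pool $\mathcal Y_x$ and a reference policy $\pi_0(\cdot\mid x)$ on that pool. The reward is $r(x,y)=\ip{\theta}{\phi(x,y)}$, with known features $\phi(x,y)\in\R^p$ and unknown $\theta$. For $\beta\ge0$,
\[
J(\pi)\doteq\sum_x w_x\Big(\E_{y\sim\pi(\cdot\mid x)}[r(x,y)]-\beta\,\KL\big(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x)\big)\Big).
\]
The case $\beta=0$ is reward maximization over the pool.

\paragraph{Preference data generation.} A pair $e=(x,y,y')$ has difference vector $g_e\doteq\phi(x,y)-\phi(x,y')$. A label on $e$ is $\mathrm{Bernoulli}(\sigma(\ip{\theta}{g_e}))$, where $\sigma$ is the logistic function. Labels are independent given $\theta$. As in \citet{han}, a pair may be labeled more than once.

\paragraph{Experiment design problem.} A procedure requests labels and outputs a policy $\hat\pi$. It may be randomized. Its \emph{gain} is $\E[J(\hat\pi)-J(\pi_0)]$, where the expectation includes $\theta$. An \emph{adaptive} procedure may choose each pair after seeing all earlier labels. An \emph{offline} procedure chooses all pairs before seeing any. Let $\Ad(n)$ and $\Off(n)$ be the suprema of the gain over the two classes, with at most $n$ labels and unlimited computation. Let $\Ad_\kappa(n)$ be the adaptive supremum under the further constraint $\hat\pi\le\kappa\pi_0$.

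\paragraph{Notation.} Subtracting a vector from all features of one prompt changes neither labels nor gains. Except in explicit examples, we therefore assume $\sum_y\pi_0(y\mid x)\phi(x,y)=0$, so that $J(\pi_0)=0$. The Fisher matrix of prompt $x$ at the reference policy is $I_x\doteq\sum_y\pi_0(y\mid x)\phi(x,y)\phi(x,y)^\top$. For a multiset $S$ of pairs,
\[
\Lambda_S\doteq\sum_{e\in S}g_eg_e^\top,\qquad Q_S\doteq\Id-(\Id+\Lambda_S)^{-1}.
\]
We write $S+T$ for the union of multisets, with multiplicities added.

\subsection{Regularity assumptions}

\begin{assumption}[Gaussian prior]\label{a1}
$\theta\sim\mathcal N(0,\Id)$.
\end{assumption}
Since $p$ and $\phi$ are arbitrary, this covers every centered Gaussian process on the prompt--completion pairs.

\begin{assumption}[Bounded comparisons]\label{a2}
$\|g_e\|_2\le R$ for every pair $e$.
\end{assumption}
Thus each reward gap has prior standard deviation at most $R$. We treat $R$ as a constant.

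\begin{assumption}[Pool size]\label{a3}
$\pi_0(y\mid x)\ge1/K$ for all $x$ and $y\in\mathcal Y_x$, where $K\ge2$.
\end{assumption}
In particular $|\mathcal Y_x|\le K$. The main example is the uniform distribution on $K$ generated completions. We impose no separation or coverage condition on the features. An \emph{instance} always means one satisfying Assumptions \ref{a1}--\ref{a3}.

\section{Main results}

\begin{theorem}[Exchange rate]\label{t1}
Fix $R>0$ and $\alpha\in(0,1]$, and let $\beta=0$. Below, $o(1)$ depends only on $(K,R,\alpha)$ and tends to zero as $K\to\infty$.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{Guarantee.} For every instance and every $n\ge1$,
\[
\Off(K^\alpha n)\ \ge\ \big(\sqrt\alpha-o(1)\big)\,\Ad(n).
\]
\item[\textbf{(ii)}] \textbf{Tightness.} For every large $K$ there are an instance and a budget $n$ with $\Ad(n)>0$ and
\[
\Off(K^\alpha n)\ \le\ \big(\sqrt\alpha+o(1)\big)\,\Ad(n).
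\]
This part holds for all $0\le\beta\le1/\log K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{appB}. The batch in part (i) comes from running the adaptive procedure about $K^\alpha$ times on simulated annotators and collecting the pairs it asks for. One batch has to serve all prompts, so we cannot tailor the simulations to any one of them. We analyze the batch under Gaussian feedback, which Appendix \ref{appA} shows to be interchangeable with preference labels. There are three steps.

\textbf{Step 1: Shared and private information.} For each prompt, a pigeonhole argument finds a large block of simulations that is nearly unrelated internally. Given the earlier blocks, each run learns something private about its own chosen completion, and the other runs in the block add almost nothing to it.

\textbf{Step 2: A short description of the adaptive outcome.} Up to a small error, the adaptive gain equals the mean of a linear function of a Gaussian vector, made of the shared data and one private coordinate. The function is indexed by a \emph{type}, which records the chosen completion and its private variance. There are only $K^{1+o(1)}$ types, however long the transcript is.

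\textbf{Step 3: Trading reward for information.} Replace the Gaussian vector by a copy with correlation $t$. This multiplies the gain by $t$. By hypercontractivity, it lowers the likelihood ratio given the type to about $K^{t^2}$. Rejection sampling then finds a suitable run among $K^{t^2+o(1)}$ simulations, and we take $t$ close to $\sqrt\alpha$.

\subsection{Sampling policy design}

Theorem \ref{t1} starts from a good adaptive procedure. We now give a design that needs only the features and the reference policy. Define
\begin{equation}\label{crit}
F(S)\doteq\sum_xw_x\,f\big(\tr(I_xQ_S)\big),\qquad f(\tau)\doteq\sqrt{\beta^2+\tau}-\beta .
\end{equation}
For large $\beta$, maximizing $F$ amounts to minimizing a ridge-regularized plug-in trace. For small $\beta$, the square root favors prompts about which little has been learned. The procedure has three stages.
\begin{enumerate}
\item \emph{Select.} Start from $S_0=\emptyset$. For $0\le i<m$, let $S_{i+1}=S_i+e$, where $e$ maximizes $F(S_i+e)$.
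\item \emph{Label.} In one batch, request repeated labels on each entry $e$ of $S_m$. Convert them into the unbiased estimate $\hat u_e$ of $\ip{\theta}{g_e}$ defined in Appendix \ref{appE}.
\item \emph{Train.} Set $\hat\theta=(\Id+\Lambda_{S_m})^{-1}\sum_e\hat u_eg_e$, and output $\hat\pi\propto\pi_0\exp(\ip{\hat\theta}{\phi}/\beta)$. If $\beta=0$, output a maximizer of $\ip{\hat\theta}{\phi}$.
\end{enumerate}

\begin{theorem}[An efficient design]\label{t2}
For every $R,\eta>0$ there is a constant $C$ with the following property. For every instance, $\beta\ge0$, $n\ge1$, $\varepsilon\in(0,1)$ and $\kappa\in[1,K]$, the procedure above with $m=\Theta_R(\kappa n/\varepsilon^2)$ uses at most
\[
C\,\kappa K^{\eta}\varepsilon^{-5}\,n
\]
labels and has gain at least $(1-\varepsilon)\Ad_\kappa(n)$. In particular, $CK^{1+\eta}\varepsilon^{-5}n$ offline labels give gain at least $(1-\varepsilon)\Ad(n)$. The running time is polynomial in the size of the instance and the number of labels.
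\end{theorem}

The proof is in Appendix \ref{appC}. The version with $\kappa$ shows that a large pool is nearly free when the competing policy stays close to the reference. By Theorem \ref{t1}(ii), a guarantee of $1-\varepsilon$ against $\Ad(n)$ requires overhead $K^{(1-\varepsilon)^2-o(1)}$, so no exponent below $1$ works for all $\varepsilon$. For efficient methods, nearly linear overhead is needed even for a small constant fraction.

\begin{theorem}[Hardness]\label{t3}
There is an absolute constant $C$ with the following property. Fix $K\ge2$, $\lambda\ge1$ and $c>C\sqrt{\lambda\log K/K}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no procedure running in time polynomial in $n$ and the instance size, even an adaptive one, attains gain $c\cdot\Off(n)$ with $\lambda n$ labels on all instances with $\beta=0$ and $R=1$.
\end{theorem}

The proof is in Appendix \ref{appD}.

\begin{remark}[The trace criterion has unbounded overhead]
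Let $K=2$ and $\beta=0$, with uniform $\pi_0$. One prompt has weight $1/2$ and $\|g\|_2=\delta$. Another $h=\delta^{-3}$ prompts have weight $1/(2h)$ each and $\|g\|_2=1$. All difference vectors are orthogonal. Labeling the first prompt once and choosing the winner gains $(1+o(1))\delta^2/8$ as $\delta\to0$, and $j$ labels on it gain $O(j\delta^2)$. The plug-in criterion of \citet{han} is proportional to $\sum_xw_x/D_x$, where $D_x$ is the sampling probability of prompt $x$. Its minimizer samples the first prompt with probability $1/(1+\sqrt h)$. Hence $N$ labels from this design gain $O(N\delta^3)$, and it needs $N=\Omega(h^{1/3})$ to compete with one label.
\end{remark}

\section{Discussion and Limitations}

In this model, the price of choosing pairs in advance is set by the pool size. The results rely on a correctly specified centered Gaussian prior and on repeated labels. The constants grow quickly with $R$ and $1/\eta$, and we have not optimized the power of $\varepsilon$. Our guarantees are multiplicative in the gain, so they do not control the ratio of optimality gaps once both procedures are nearly optimal. We train by ridge regression, and we do not claim the same guarantee for the DPO minimizer. The exact exchange rate for general $\beta>0$ and $\alpha<1$ remains open.

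\appendix

\section{Preliminaries on Gaussian feedback}\label{appA}

A \emph{measurement} of $e$ returns $\ip{\theta}{g_e}$ plus independent standard Gaussian noise. After measuring a fixed multiset $S$, the posterior mean of $\theta$ has law $\mathcal N(0,Q_S)$.

Fix a prompt $x$, which we often omit from the notation. Let $M_S\in\R^{\mathcal Y_x}$ be the vector of posterior mean rewards, and let $a_S(y)\doteq\phi(x,y)^\top Q_S\phi(x,y)$ be the variance of $M_S(y)$. Define
\[
\Phi(v)\doteq\max_\pi\big\{\ip{\pi}{v}-\beta\KL(\pi\|\pi_0)\big\},\qquad V_x(S)\doteq\E\,\Phi(M_S),\qquad V(S)\doteq\sum_xw_xV_x(S).
\]
Thus $\Phi(v)=\beta\log\sum_y\pi_0(y)e^{v_y/\beta}$ if $\beta>0$, and $\Phi(v)=\max_yv_y$ if $\beta=0$. Both $a_S(y)$ and $V_x(S)$ increase with $S$, the latter by Jensen's inequality. Call $v$ \emph{balanced} if $\ip{\pi_0}{v}=0$. Then $\Phi(v)\ge0$, and $M_S$ is balanced. Write $\|v\|_x^2\doteq\sum_y\pi_0(y)v_y^2$ and
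\[
\tau_x(S)\doteq\E\|M_S\|_x^2=\tr(I_xQ_S).
\]

\begin{lemma}[Measurements simulate labels]\label{sim}
There is an absolute constant $c_0$ such that every adaptive procedure with $n$ labels can be executed from measurements. The measured multiset $T$ has at most $n$ distinct pairs, and $\E|T|\le c_0n$.

Suppose a fixed multiset $S$ is also measured, separately. Then $\E\ip{\hat\pi}{r}=\E\ip{\hat\pi}{M_S+\Delta}$. Given the data from $S$, the vector $\Delta$ is the final value of an $n$-step martingale that starts at zero and has conditionally Gaussian increments. Its total predictable variance in coordinate $y$ is $a_{S+T}(y)-a_S(y)$.
\end{lemma}

\begin{proof}
A standard logistic variable has the law of $2\omega Z$, where $Z$ is standard Gaussian and $\omega$ is independent with the Kolmogorov distribution \citep{am,stef}. Since
\[
\Pr(\omega\le s)=\frac{\sqrt{2\pi}}s\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8s^2)},
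\]
the constant $c_0\doteq\E\lceil1/(4\omega^2)\rceil$ is finite. To produce a label, draw $\omega$ and average $\lceil1/(4\omega^2)\rceil$ measurements. Add Gaussian noise to raise the noise variance to $4\omega^2$, and report whether the result is positive.

Let $\mathcal F_0$ contain the data from $S$ and all auxiliary randomness, and let $\mathcal F_i$ add the measurements of the first $i$ steps. Each pair and its multiplicity are then predictable, so the posterior is given by the usual Gaussian update. The posterior mean is a martingale with conditionally Gaussian increments, whose covariances are the decrements of the posterior covariance. Finally, $\hat\pi$ is $\mathcal F_n$-measurable.
\end{proof}

The next bounds are standard; see \citet{burk} for (b).

\begin{lemma}[Martingale bounds]\label{mart}
Let $\Delta$ be the final value of a finite martingale that starts at zero, has at most $K$ coordinates, and has conditionally Gaussian increments. Let $v_y$ be its total predictable variances. Then:
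\begin{enumerate}
\item[(a)] $\E\max_y\Delta_y\le4\sqrt{2\log K}\;\E\max_y\sqrt{v_y}$.
\item[(b)] $\E f(\sum_yc_y\Delta_y^2)\le2\,\E f(\sum_yc_yv_y)$ for all constants $c_y\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j\in\mathbb Z$, let $i_j$ be the last time at which all predictable variances are at most $4^j$. This is a stopping time. The increment from $i_{j-1}$ to $i_j$ vanishes unless $s\doteq\max_y\sqrt{v_y}$ exceeds $2^{j-1}$, and this event is known at time $i_{j-1}$. The coordinates of the increment are conditionally sub-Gaussian with variance proxy $4^j$. Its maximum therefore has expectation at most $2^j\sqrt{2\log K}\Pr(s>2^{j-1})$. Sum over $j$, using $\sum_j2^j\one\{2^{j-1}<s\}\le4s$.

(b) Put $X=\sum c_y\Delta_y^2$ and $A=\sum c_yv_y$. Stopping at the last time the predictable sum is at most $c$ gives
\[
\E\min(X,c)\le\E\min(A,c)+c\Pr(A>c)\le2\,\E\min(A,c).
\]
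The function $f$ is concave and increasing with $f(0)=0$, so it is a nonnegative mixture of the functions $\min(\cdot,c)$.
\end{proof}

The converse simulation must lose only an $\varepsilon$ fraction of the value, even when that value is tiny compared with the rewards. We prove it in Appendix \ref{appE}.

\begin{proposition}[Labels simulate measurements]\label{emul}
For every $R,\eta>0$ there is a constant $C$ with the following property. For every instance, $\beta\ge0$, multiset $S$ and $\varepsilon\in(0,1)$, stages 2 and 3 of Section 3.1 applied to $S$ use at most $CK^\eta\varepsilon^{-3}|S|$ offline labels and have gain at least $(1-\varepsilon)V(S)$.
\end{proposition}

\section{Proof of Theorem \ref{t1}}\label{appB}

Let $\beta=0$, fix $t\in(0,\sqrt\alpha)$, and let $K$ be large. Set
\[
\ell=\log K,\quad k=\lceil\ell^4\rceil,\quad K'=(2k+1)K,\quad q=\ell^{-1/3},\quad B=(K')^{t^2+2q},\quad N=\lceil\ell B\rceil .
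\]
Fix an adaptive procedure with $n$ labels, executed as in Lemma \ref{sim}. A \emph{run} executes it on an independent simulated parameter. It records the multiset $T$ and, for each prompt, a completion drawn from the output policy. Take $k$ blocks of $N$ runs each, and one extra run. Let $S_b$ be the union of the multisets of the first $b$ blocks, and let $S$ be the union over all $kN+1$ runs. These multisets are then measured on the true $\theta$.

Fix a prompt $x$, and let $G_x$ be the expected reward of the adaptive procedure on it. We will prove
\begin{equation}\label{goal}
t\,G_x\le(1+C/\sqrt\ell)\,\E V_x(S)
\end{equation}
with an absolute constant $C$. For a multiset $U$ let $\rho_U\doteq\max_y\sqrt{a_U(y)}$, and put $\bar\rho\doteq\E\rho_S$. Since $M_S$ is balanced, its maximum is at least the positive part of any coordinate. Hence
\begin{equation}\label{radius}
\bar\rho\le\sqrt{2\pi}\,\E V_x(S).
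\end{equation}

\subsection{Step 1: shared and private information}

Let $(T_\star,y_\star)$ be the extra run. For $0\le b<k$ define
\[
D_b\doteq\big(a_{S_{b+1}}-a_{S_b}\big)(y_\star)+\big(a_{S_{b+1}+T_\star}-a_{S_b+T_\star}\big)(y_\star).
\]
By telescoping, $\sum_bD_b\le2\rho_S^2$ and $\sum_b(\rho_{S_{b+1}}-\rho_{S_b})\le\rho_S$. By Cauchy--Schwarz, some deterministic $b$ satisfies
\begin{equation}\label{block}
\E\sqrt{D_b}+\E[\rho_{S_{b+1}}-\rho_{S_b}]\le\gamma\doteq3\bar\rho/\sqrt k .
\end{equation}
The index $b$ depends on $x$, but the design $S$ does not.

Put $U=S_b$. Given $U$, write $M_U(y)=\ip{\psi_y}{\Gamma}$, where the standard Gaussian vector $\Gamma$ is the whitened data from $U$ and $\|\psi_y\|_2\le\rho_U$. A further run $(T,y)$ has \emph{private variance} $s^2\doteq a_{U+T}(y)-a_U(y)$. Let $\bar s$ be $\min(s,2\rho_U)$ rounded up to a multiple of $\rho_U/k$, with $\bar s=0$ if $\rho_U=0$. The \emph{type} of the run is $z=(y,\bar s)$. Given $U$, there are at most $K'$ types; let $\mu$ be the law of the type. Define
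\[
h_z(\Gamma,\xi)\doteq\ip{\psi_y}{\Gamma}+\bar s\,\xi ,
\]
a linear functional of norm at most $3\rho_U$.

Let $(T_j,y_j)$, $j\le N$, be the runs of block $b+1$, with private variances $s_j^2$ and types $z_j=(y_j,\bar s_j)$. Put $U_j=U+T_1+\dots+T_j$, so that $U_N=S_{b+1}$. Given all runs, write
\[
M_{U_j}(y_j)-M_{U_{j-1}}(y_j)=c_j\zeta_j
\]
with $c_j\ge0$ and $\zeta_j$ standard Gaussian, drawn afresh if $c_j=0$. Increments of a Gaussian martingale are independent. Thus $(\Gamma,\zeta_1,\dots,\zeta_N)$ is standard Gaussian given the runs.

\begin{lemma}\label{private}
Given the runs, $E_j\doteq M_{U_N}(y_j)-h_{z_j}(\Gamma,\zeta_j)$ is a centered Gaussian variable. Its standard deviation $\epsilon_j$ satisfies $\E\epsilon_j\le3\gamma$.
\end{lemma}

\begin{proof}
Let $D=(a_{U_N-T_j}-a_U)(y_j)+(a_{U_N}-a_{U+T_j})(y_j)$. This is $D_b$ with run $j$ as the extra run and with a block of $N-1$ runs. By monotonicity, $\E\sqrt D\le\E\sqrt{D_b}$. Now
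\[
E_j=(M_{U_{j-1}}-M_U)(y_j)+(M_{U_N}-M_{U_j})(y_j)+(c_j-\bar s_j)\zeta_j .
\]
The first two terms together have variance at most $D$. Next,
\[
c_j^2-s_j^2=(a_{U_j}-a_{U+T_j})(y_j)-(a_{U_{j-1}}-a_U)(y_j)
\]
is a difference of two numbers in $[0,D]$, so $|c_j-s_j|\le\sqrt D$. Since $s_j\le\rho_{U_N}$, we also have $|s_j-\bar s_j|\le\rho_U/k+\rho_{U_N}-\rho_U$. Therefore $\epsilon_j\le2\sqrt D+\rho_U/k+\rho_{U_N}-\rho_U$, and \eqref{block} gives the claim.
\end{proof}

\subsection{Step 2: a short description of the adaptive outcome}

\begin{lemma}\label{types}
Execute the adaptive procedure on the true $\theta$, and let $\hat z$ be its type. Given $U$, the type $\hat z$ has law $\mu$, and there are variables $\xi_z$ such that each $(\Gamma,\xi_z)$ is standard Gaussian. They satisfy
\[
G_x\le\E\,h_{\hat z}(\Gamma,\xi_{\hat z})+12\sqrt\ell\,\gamma .
\]
\end{lemma}

\begin{proof}
The procedure does not see the data from $U$, so its record $(T,\hat y)$ has the law of a run. Lemma \ref{sim}, with $U$ as the fixed multiset, gives $G_x=\E[\ip{\psi_{\hat y}}{\Gamma}+\Delta_{\hat y}]$.

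For $z=(y,\bar s)$, stop coordinate $y$ of the martingale at the last time its predictable variance is at most $\bar s^2$. Let $\Delta^z$ and $v^z$ be the stopped value and variance. Take a standard Gaussian $Z_0$ independent of everything else, and define $\xi_z$ by
\[
\bar s\,\xi_z=\Delta^z+\sqrt{\bar s^2-v^z}\,Z_0 ,
\]
with $\xi_z=Z_0$ if $\bar s=0$. Optional stopping gives $\E[\exp(i\lambda\Delta^z+\lambda^2v^z/2)\mid U,\Gamma]=1$ for real $\lambda$. Hence, given $U$, the variable $\xi_z$ is standard Gaussian and independent of $\Gamma$.

Since $Z_0$ is independent and centered, $G_x-\E h_{\hat z}(\Gamma,\xi_{\hat z})=\E[\Delta_{\hat y}-\Delta^{\hat z}]$. Let $\Delta'_y$ be the part of $\Delta_y$ accumulated after the last time its predictable variance is at most $4\rho_U^2$. Then $\Delta_{\hat y}-\Delta^{\hat z}=\Delta'_{\hat y}$: both sides vanish if $s\le2\rho_U$, and otherwise $\bar s=2\rho_U$.

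The predictable standard deviations of $\Delta'$ are at most
\[
\rho_{U+T}\one\{\rho_{U+T}>2\rho_U\}\le2(\rho_{U+T}-\rho_U).
\]
By \eqref{block} and monotonicity, the right side has mean at most $2\gamma$. Lemma \ref{mart}(a) now gives $\E\Delta'_{\hat y}\le8\sqrt{2\ell}\,\gamma$.
\end{proof}

\subsection{Step 3: trading reward for information}

\begin{lemma}[Selection]\label{select}
Condition on $U$. There is a randomized rule that looks at $\Gamma$ and $(z_j,\zeta_j)_{j\le N}$ and either fails or selects an index $j^*$, with the following properties. Given the runs, each index is selected with probability at most $1/B$. Moreover, if $H=h_{z_{j^*}}(\Gamma,\zeta_{j^*})$ on success and $H=0$ on failure, then
\[
\E H\ge t\,\E h_{\hat z}(\Gamma,\xi_{\hat z})-\rho_U/\ell .
\]
\end{lemma}

\begin{proof}
Densities and norms are taken with respect to standard Gaussian measure. Discard types with $\mu_z=0$. Given $\hat z=z$, the vector $(\Gamma,\xi_z)$ has a density $d_z\le1/\mu_z$. With an independent standard Gaussian vector $Z$, call the law of
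\[
\big(\hat z,\ t(\Gamma,\xi_{\hat z})+\sqrt{1-t^2}\,Z\big)
\]
the \emph{target}. Let $H'$ be the value of $h_{\hat z}$ at the second component, so that $\E H'=t\,\E h_{\hat z}(\Gamma,\xi_{\hat z})$.

Given $\hat z=z$, the second component has density $\tilde d_z(\cdot)=\E\,d_z(t\cdot+\sqrt{1-t^2}Z)$. Gaussian hypercontractivity \citep{nelson} states that $\|\tilde d_z\|_{1+q}\le\|d_z\|_{1+qt^2}$. Since $\int d_z^{1+qt^2}\le\mu_z^{-qt^2}$, we obtain
\[
\sum_z\mu_z\int\tilde d_z^{\,1+q}\le\sum_z\mu_z^{1-qt^2(1+q)}\le(K')^{qt^2(1+q)},
\]
where the last step uses concavity. By Markov's inequality, the target probability of $\{\tilde d>B\}$ is at most
\[
B^{-q}(K')^{qt^2(1+q)}\le(K')^{-q^2}\le e^{-\ell^{1/3}} .
\]

Accept each $j$ independently with probability $\min(\tilde d_{z_j}(\Gamma,\zeta_j),B)/B$, and let $j^*$ be the first accepted index. Each $\tilde d_z$ integrates to one, which gives the first property.

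Given $\Gamma$ alone, the trials are i.i.d.\ with some acceptance probability $a(\Gamma)/B$. We have $a(\Gamma)\le1$, because the $\Gamma$-marginal of the target is standard Gaussian. On success, $(z_{j^*},\Gamma,\zeta_{j^*})$ has sub-probability density
\[
\mu_z\min(\tilde d_z,B)\,\frac{1-(1-a/B)^N}{a}\ \ge\ (1-e^{-\ell})\,\mu_z\min(\tilde d_z,B).
\]
The inequality holds because the fraction decreases in $a$, by concavity of its numerator. The right side is also below the target density, and its total mass is at least $1-2e^{-\ell^{1/3}}$. Thus $H$ and $H'$ can be coupled to differ with probability at most $2e^{-\ell^{1/3}}$.

Each of $|H|$ and $|H'|$ is bounded by the largest modulus of at most $K^3$ centered Gaussians with standard deviation at most $3\rho_U$ (given the types, in the case of $H$). So both have $L^2$ norm $O(\rho_U\sqrt\ell)$. By Cauchy--Schwarz, $|\E H-\E H'|\le\rho_U/\ell$ for large $K$.
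\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(i)]
If $Z$ is standard Gaussian and $\Pr(A)\le1/B$, then
\[
\E|Z|\one_A\le2\sqrt\ell/B+\E(|Z|-2\sqrt\ell)_+\le3\sqrt\ell/B,
\]
because $B\le K^2$. Applying this given the runs, and then Lemma \ref{private}, we get
\[
\sum_j\E\big[|E_j|\one\{j^*=j\}\big]\le\frac NB\cdot3\sqrt\ell\cdot3\gamma\le18\,\ell^{3/2}\gamma .
\]
The maximum of $M_{U_N}$ is nonnegative, and on success it is at least $M_{U_N}(y_{j^*})=H+E_{j^*}$. Lemmas \ref{types} and \ref{select} therefore give
\[
\E V_x(S)\ge\E V_x(U_N)\ge t\,G_x-12\sqrt\ell\,\gamma-\bar\rho/\ell-18\,\ell^{3/2}\gamma .
\]
Since $\gamma\le3\bar\rho/\ell^2$, this and \eqref{radius} prove \eqref{goal}. Summing over prompts, $\E V(S)$ is at least $t-o(1)$ times the adaptive gain.

It remains to cap the size of $S$. It has at most $n'=(kN+1)n$ distinct pairs, and $\E|S|\le c_0n'$. Let $\nu=\lceil|S|/(c_0\ell n')\rceil$. Form $S'$ by dividing all multiplicities by $\nu$ and rounding up. Then
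\[
|S'|\le(c_0\ell+1)n'=K^{t^2+o(1)}n .
\]
Also $\Lambda_{S'}\succeq\Lambda_S/\nu$, which implies $Q_{S'}\succeq Q_S/\nu$. Since $\Phi$ is convex and positively homogeneous, $V(S)\le\sqrt\nu\,V(S')$. As $\E\sqrt\nu\le\E\nu\le1+1/\ell$, some realization of $S'$ has $V(S')\ge\E V(S)/(1+1/\ell)$.

Apply Proposition \ref{emul} to this $S'$, with $\eta<\alpha-t^2$ and $\varepsilon=1/\ell$. For large $K$ we obtain $\Off(K^\alpha n)\ge(t-o(1))\Ad(n)$, uniformly over instances and $n$. Finally let $t\uparrow\sqrt\alpha$.
\end{proof}

\subsection{Tightness}

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
Let $h$ be the largest integer such that the complete $h$-ary tree of depth $h$ has at most $K$ nodes. Then $h\log h=(1+o(1))\log K$. Take one prompt whose completions are the nodes, with uniform $\pi_0$. Give $\theta$ one coordinate per edge. The reward of a node is $c/\sqrt h$ times the sum of $\theta$ along its path from the root, where $c=\min(1,R/\sqrt2)$. Assumption \ref{a2} holds, and $\E J(\pi_0)=0$.

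\emph{An adaptive procedure.} Start at the root. Compare each child $i$ with the current node $h^2$ times, and let $\hat p_i$ be its fraction of wins. Move to the child with the largest $\hat p_i$, and repeat until a leaf is reached. This uses $n=h^4$ labels.

The estimate $\hat\theta_i=(4\sqrt h/c)(\hat p_i-\frac12)$ has conditional variance at most $4/(c^2h)$. Its bias is at most $|\theta_i|^3/(12h)$, because $|4\sigma(u)-2-u|\le|u|^3/12$. Hence $\E\max_i|\hat\theta_i-\theta_i|=O(1/c)$. The edges below the current node are independent of the past, so each chosen edge has mean at least $\E\max_{i\le h}\theta_i-O(1/c)=(1-o(1))\sqrt{2\log h}$. Outputting the final leaf costs at most $\beta\log K\le1$ in the KL term. Thus $\Ad(n)\ge(1-o(1))\,c\sqrt{2\log K}$.

\emph{Offline procedures.} Condition on a batch of at most $K^\alpha n$ pairs. Let $\mathcal T$ consist of the root, the nodes in the batch and their ancestors, so that $|\mathcal T|\le K^{\alpha+o(1)}$. The labels depend only on the edges within $\mathcal T$. Given these edges, the mean reward of any node equals the reward of its deepest ancestor in $\mathcal T$. The gain is therefore at most
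\[
\E\max_{y\in\mathcal T}r(y)\le c\sqrt{2\log|\mathcal T|}\le(1+o(1))\,c\sqrt{2\alpha\log K}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{appC}

We show that once no single pair increases $F$ by much, $n$ further adaptive labels cannot increase the value by much.

\begin{lemma}[The criterion is a lower bound]\label{lower}
$f(\tau_x(S))\le6V_x(S)$. Hence $F(S)\le6V(S)$.
\end{lemma}

\begin{proof}
Let $v$ be balanced, let $\beta>0$, and draw $y,y'\sim\pi_0$ independently. The function $\cosh\sqrt{\cdot}$ is convex, and $\log\cosh s\ge\sqrt{1+s^2}-1$. Therefore
\[
\Phi(v)+\Phi(-v)=\beta\log\E\cosh\frac{v_y-v_{y'}}\beta\ge\beta\log\cosh\frac{\sqrt2\|v\|_x}\beta\ge f(\|v\|_x^2).
\]
The case $\beta=0$ follows by taking limits. By symmetry, $V_x(S)\ge\frac12\E f(\|M_S\|_x^2)$.

Assume $\tau=\tau_x(S)>0$ and put $X=\|M_S\|_x^2/\tau$. Then $\E X=1$ and $\E X^2\le3$. By concavity, $f(\tau X)\ge f(\tau)\min(1,X)\ge f(\tau)(2X/3-X^2/9)$. The right side has mean at least $f(\tau)/3$.
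\end{proof}

\begin{lemma}[Value of further adaptive labels]\label{further}
For every multiset $S$ and $a\in(0,1]$,
\[
\Ad_\kappa(n)\le V(S)+6aF(S)+\frac{18c_0(1+R^2)\kappa n}a\,\max_e\big(F(S+e)-F(S)\big).
\]
\end{lemma}

\begin{proof}
Take $T$ and $\Delta$ from Lemma \ref{sim}, and fix $x$. Let $\pi^*$ maximize $\ip{\pi}{M_S}-\beta\KL(\pi\|\pi_0)$ over $\pi\le\kappa\pi_0$. Put $\chi^2=\sum_y(\hat\pi_y-\pi^*_y)^2/\pi_0(y)$, so that $\chi^2\le2\kappa$. On the feasible set, the Hessian of the KL term is at least $\mathrm{diag}(1/(\kappa\pi_0))$. Strong concavity and Cauchy--Schwarz give
\[
\ip{\hat\pi}{M_S+\Delta}-\beta\KL(\hat\pi\|\pi_0)\le\Phi(M_S)+\ip{\pi^*}{\Delta}+\chi\|\Delta\|_x-\frac{\beta\chi^2}{2\kappa}.
\]
With $s^2=\kappa\|\Delta\|_x^2$, the last two terms sum to at most
\[
\min\Big(2s,\frac{s^2}{2\beta}\Big)\le\frac{3s^2}{2\beta+s}\le3f(s^2).
\]
Also $\E\ip{\pi^*}{\Delta}=0$. By Lemma \ref{mart}(b), the adaptive gain on $x$ is at most
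\begin{equation}\label{extra}
V_x(S)+6\,\E f(z),\qquad z\doteq\kappa\big(\tau_x(S+T)-\tau\big),\quad\tau\doteq\tau_x(S).
\end{equation}

We claim that
\begin{equation}\label{split}
f(z)\le af(\tau)+\frac3a\big(f(\tau+z)-f(\tau)\big).
\end{equation}
If $z\le a^2\tau$, then $f(z)\le af(\tau)$, because $s\mapsto f(s^2)$ is convex and vanishes at zero. Otherwise $\tau+z\le2z/a^2$, and
\[
f(\tau+z)-f(\tau)\ge\frac z{2\sqrt{\beta^2+2z/a^2}}\ge\frac{az}{3\sqrt{\beta^2+z}}\ge\frac a3f(z).
\]

Let $P=(\Id+\Lambda_S)^{-1}$. For $A\succeq0$ we have $\Id-(\Id+A)^{-1}\preceq A$. Applying this to $A=P^{1/2}\Lambda_TP^{1/2}$, and then using the Sherman--Morrison formula, gives
\[
Q_{S+T}-Q_S\preceq\sum_{e\in T}Pg_eg_e^\top P\preceq(1+R^2)\sum_{e\in T}(Q_{S+e}-Q_S).
\]
The map $z\mapsto f(\tau+z)-f(\tau)$ is concave and increasing, and it vanishes at zero. Hence
\[
f(\tau+z)-f(\tau)\le\kappa(1+R^2)\sum_{e\in T}\big(f(\tau_x(S+e))-f(\tau)\big).
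\]
Insert this into \eqref{split} and \eqref{extra}, sum over prompts with weights $w_x$, and use $\E|T|\le c_0n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The $m$ greedy increments sum to $F(S_m)$. So for some $i<m$, no pair increases $F(S_i)$ by more than $F(S_m)/m$. Apply Lemma \ref{further} to $S_i$, and then use monotonicity and Lemma \ref{lower}:
\[
\Ad_\kappa(n)\le\Big(1+36a+\frac{108c_0(1+R^2)\kappa n}{am}\Big)V(S_m).
\]
Take $a=\varepsilon/144$ and $m=\lceil432c_0(1+R^2)\kappa n/(a\varepsilon)\rceil$. The factor is then at most $1+\varepsilon/2$. Proposition \ref{emul} with accuracy $\varepsilon/2$ completes the proof. Each greedy step evaluates \eqref{crit} once per pair, and training solves one linear system, so the running time is polynomial.
\end{proof}

\section{Proof of Theorem \ref{t3}}\label{appD}

We use the hardness of smooth label cover \citep{khot}. For every $\varsigma>0$ there are finite alphabets $\Sigma,\Sigma'$ and an integer $D$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $(\mathcal V,\mathcal X)$, with degree $D$ on $\mathcal X$, and a map $p_{vx}:\Sigma\to\Sigma'$ for each edge. For every $v$ and $a\ne a'$, a uniformly random neighbor $x$ has $p_{vx}(a)=p_{vx}(a')$ with probability at most $\varsigma$. An assignment $(a_v),(b_x)$ satisfies an edge if $p_{vx}(a_v)=b_x$. One must distinguish inputs where some assignment satisfies all edges from inputs where none satisfies more than a fraction $\varsigma$.

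\textbf{Construction.} Take $\varsigma=K^{-6}$, $n=|\mathcal V|$ and $\delta=1/(nKD|\Sigma|)$. The feature space has an orthonormal basis $\mathbf e_{v,a}$. For each $(v,a)$ there is a \emph{helper} prompt of weight zero, with two completions whose features are $0$ and $\mathbf e_{v,a}$. For each $x\in\mathcal X$ and each map $H:\Sigma'\to[K]$ there is a prompt $(x,H)$ with features
\[
\phi\big((x,H),y\big)=\delta\sum_{v\sim x}\ \sum_{a:\,H(p_{vx}(a))=y}\mathbf e_{v,a},\qquad y\in[K].
\]
These prompts have equal weights, and all reference policies are uniform. Their features and difference vectors have squared norm at most $\delta^2D|\Sigma|\le1$.

\textbf{Completeness.} Given an assignment satisfying all edges, label each helper $(v,a_v)$ once. The corresponding coordinates of $\theta$ have independent symmetric posterior means $\pm c'$, for an absolute $c'>0$. In prompt $(x,H)$, the $D$ relevant coordinates all belong to completion $H(b_x)$. Choose that completion if its posterior mean is positive, and another one otherwise. By Khintchine's inequality, $\Off(n)\ge c_1\delta\sqrt D$ for an absolute $c_1>0$.

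\textbf{Soundness.} Suppose no assignment satisfies more than a fraction $\varsigma$ of the edges. Apply Lemma \ref{sim} with $S=\emptyset$ to a procedure using $\lambda n$ labels. Fix a realization of $T$ and put $t=|T|/n$. Let $A_v$ be the set of $a$ for which helper $(v,a)$ is measured, so that the average of $|A_v|$ is at most $t$. Define
\[
m_x(b)\doteq\sum_{v\sim x}|A_v\cap p_{vx}^{-1}(b)| .
\]
For uniform $x$, we have $\E_x\|m_x\|_1\le Dt$.

We bound $\E_x\|m_x\|_\infty$ in two parts. Vertices with $|A_v|\le K^4$ contribute at most $DK^4\varsigma=DK^{-2}$. Otherwise, assigning each of them a random element of $A_v$, and each $x$ its best $b$, would satisfy more than a fraction $\varsigma$ of the edges in expectation. For a vertex with $|A_v|>K^4$, smoothness gives
\[
\E_{x\sim v}\max_b|A_v\cap p_{vx}^{-1}(b)|\le\sqrt{|A_v|+\varsigma|A_v|^2}\le2K^{-2}|A_v| .
\]
Hence $\E_x\|m_x\|_\infty\le D(1+2t)K^{-2}$.

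For uniform $H$, the loads $\sum_{b:H(b)=y}m_x(b)$ have means $\|m_x\|_1/K$, and their variances sum to at most $\|m_x\|_2^2$. The largest load therefore has mean at most
\[
\|m_x\|_1/K+\|m_x\|_2\le2\|m_x\|_1/K+K\|m_x\|_\infty .
\]
Averaged over $x$, this is at most $D(1+4t)/K$.

Minimizing a quadratic shows that $\phi^\top Q_T\phi=\min\{\|\phi_1\|_2^2+\phi_2^\top\Lambda_T\phi_2:\phi_1+\phi_2=\phi\}$. Take $\phi_1$ to be the restriction of $\phi$ to the coordinates of measured helpers. Then $\|\phi_1\|_2^2$ is $\delta^2$ times the load. Only non-helper pairs contribute to the second term, which is at most $|T|(\delta^2D|\Sigma|)^2\le\delta^2Dt/K$. Thus
\[
\E_{x,H}\max_ya_T(y)\le\delta^2D(1+5t)/K .
\]
Lemma \ref{mart}(a), Jensen's inequality and $\E t\le c_0\lambda$ now give
\[
\Ad(\lambda n)\le c_2\,\delta\sqrt D\sqrt{\lambda\log K/K}
\]
for an absolute constant $c_2$.

\textbf{Conclusion.} Take $C=2c_2/c_1$. A procedure as in the theorem would gain at least $cc_1\delta\sqrt D$ in the first case and at most half of that in the second. We can sample $\theta$ and the labels ourselves. The realized reward has second moment at most $\delta^2D|\Sigma|$, so a constant number of simulations distinguishes the two cases with probability $2/3$. This would place NP in BPP. \qed

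\section{Technical lemmas and proof of Proposition \ref{emul}}\label{appE}

Fix an integer $k\ge2$ with $3/k<\eta$, and put $b=4k+1$ and $\ell_+=2+\log K$. In this appendix, $C$ depends only on $R$ and $\eta$, and $\|\cdot\|_j$ is the $L^j$ norm of a random variable. We use the Marcinkiewicz--Zygmund inequality in the following form. If the $X_e$ are independent and centered given some $\sigma$-field, then for $j\ge2$ and constants $c_e$,
\begin{equation}\label{mz}
\Big\|\sum_ec_eX_e\Big\|_j\le C_j\Big(\sum_ec_e^2\|X_e\|_j^2\Big)^{1/2}.
\end{equation}

\paragraph{The labeling stage.} Consider one entry of $S$, with reward gap $u=\ip{\theta}{g_e}$. A \emph{replicate} draws a count $\nu$ with $\Pr(\nu\ge i)=i^{-b}$, requests labels $a_1,\dots,a_\nu$, and returns
\[
Y=\sum_{i=1}^\nu i^{b-1}\big(\one\{a_1=\dots=a_i=1\}-\one\{a_1=\dots=a_i=0\}\big).
\]
Then $\E[Y\mid u]=\sum_{i\ge1}(\sigma(u)^i-\sigma(-u)^i)/i=u$. Let $u+\xi$ be the average of $L$ independent replicates. Set $\hat u=u+\xi+z$, where $z$ is standard Gaussian noise that we add ourselves.

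All counts are drawn before any label is requested. Let $\Omega$ be the event that they total at most $2L|S|$. If $\Omega$ fails, the procedure requests nothing and outputs $\pi_0$; in the analysis we still generate the labels. Since $\E\nu<3/2$ and $\E\nu^{4k}<\infty$, inequality \eqref{mz} gives $\Pr(\Omega^c)\le CL^{-2k}$.

Let $W$ be the sum of $a-\sigma(u)$ over all labels $a$ of this entry. It is the derivative of their log-likelihood in $u$. The next lemma says that $\hat u$ has nearly the same score function as a Gaussian measurement.

\begin{lemma}[Score approximation]\label{score}
Let $\delta\doteq\E[W\mid u,\hat u]-(\hat u-u)$. Then $\xi$, $W$ and $\delta$ are centered given $u$. For $L\ge C$,
\[
\|\xi\|_k\le CL^{-1/2},\qquad\|W\|_{2k}\le CL^{1/2},\qquad\|\delta\|_k\le CL^{-1/3}.
\]
\end{lemma}

\begin{proof}
Centering is immediate. If the initial run of equal labels in a replicate has length $h$, then $|Y|\le h^b$. Also $\Pr(h\ge i\mid u)\le2\sigma(|u|)^i$. With \eqref{mz}, this gives
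\begin{equation}\label{ximom}
\E[|\xi|^j\mid u]^{1/j}\le C_je^{b|u|}L^{-1/2}\qquad\text{for every }j\ge2 .
\end{equation}
Since $u$ is Gaussian with variance at most $R^2$, we get $\|\xi\|_j=O(L^{-1/2})$ for every fixed $j$. Each replicate contributes at most $\nu$ in absolute value to $W$. By \eqref{mz}, the bound on $W$ holds, also conditionally on $u$.

Write $\sigma=\sigma(u)$. The product of $Y$ and the score of the same replicate has conditional mean $\sum_{i\ge1}\big(\sigma^i(1-\sigma)+(1-\sigma)^i\sigma\big)=1$. Hence $\E[\xi W\mid u]=1$.

Put $v=\hat u-u$. Let $\E'$ integrate over an independent copy $(\xi',W')$ given $u$. Bayes' rule gives
\[
\E[W\mid u,\hat u]=\frac{\E'[W'e^{v\xi'-\xi'^2/2}]}{\E'[e^{v\xi'-\xi'^2/2}]}=\frac{v+\E'[W'\mathcal R]}{1+\E'[\mathcal R]},\qquad\mathcal R\doteq e^{v\xi'-\xi'^2/2}-1-v\xi' .
\]
Let $s=(1+|v|)|\xi'|$. Treating $s\le1$ and $s>1$ separately shows that $|\mathcal R|\le2s^2+3e^{v^2/2}s^j$ for every $j\ge1$.

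Choose a constant $A$ such that $\max(|u|,|v|)\le A\sqrt{\log L}$ fails with probability at most $CL^{-2k}$. This is possible because $u$ and $z$ are Gaussian and $\Pr(|\xi|>1)\le CL^{-2k}$. When the inequality holds, take $j\ge A^2+2$. Then \eqref{ximom} gives $(\E'\mathcal R^2)^{1/2}\le L^{-1+o(1)}$, and so $|\delta|\le L^{-1/2+o(1)}$ as $L\to\infty$. On the exceptional event, use $\|\delta\|_{2k}\le\|W\|_{2k}+\|v\|_{2k}\le CL^{1/2}$. By H\"older's inequality, that event contributes at most $CL^{1/2}L^{-1}$ to $\|\delta\|_k$.
\end{proof}

Fix a prompt $x$. Let $\pi(v)$ be a maximizer in the definition of $\Phi(v)$, and put $s_y=\sqrt{a_S(y)}$.

\begin{lemma}[Stability of the value]\label{stable}
\begin{enumerate}
\item[(a)] For balanced $v,X$ and $a>0$, we have $\ip{\pi(v)}{X}\le a\ell_+\Phi(v)+a\Phi(X/a)$.
\item[(b)] If a balanced random vector $X$ has $\|X_y\|_k\le K^{-1/k}s_y/(5\ell_+)$ for all $y$, then $\E\Phi(X)\le2V_x(S)$.
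\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the definition of $\Phi(X/a)$, it suffices to show $\beta\KL(\pi(v)\|\pi_0)\le\ell_+\Phi(v)$. This is trivial for $\beta=0$, and otherwise we may scale to $\beta=1$. If $\Phi(v)\ge1$, use $\KL\le\log K$. If $\Phi(v)<1$, then $v_y\le1+\log K$ for all $y$. The elementary inequality $s(e^s-1)\le(2+s_+)(e^s-1-s)$ and balance give
\[
\ip{\pi(v)}{v}=e^{-\Phi(v)}\sum_y\pi_0(y)v_y(e^{v_y}-1)\le(1+\ell_+)(1-e^{-\Phi(v)})\le(1+\ell_+)\Phi(v).
\]
Now use $\KL(\pi(v)\|\pi_0)=\ip{\pi(v)}{v}-\Phi(v)$.

(b) Let $s=\max_ys_y$ and $\tau=\tau_x(S)\le s^2$. Suppose first that $s\ge5\beta\ell_+$. Then
\[
\E\Phi(X)\le\Big(\sum_y\E|X_y|^k\Big)^{1/k}\le\frac s{10},\qquad V_x(S)\ge\frac s{\sqrt{2\pi}}-\beta\log K\ge\frac s6 .
\]
Suppose instead that $s<5\beta\ell_+$. We have $\Phi(X)\le\|X\|_x^2/\beta+\sum_y|X_y|^k/\beta^{k-1}$. Indeed, the first term suffices when $\max_y|X_y|\le\beta$, and the second suffices otherwise. Since $\sum_ys_y^2\le K\tau$, each term has mean at most $\tau/(25\ell_+^2\beta)$. On the other hand, Lemma \ref{lower} gives
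\[
V_x(S)\ge\frac\tau{6(2\beta+\sqrt\tau)}\ge\frac\tau{36\beta\ell_+}.
\]
The claim follows because $\ell_+\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{emul}]
Let $G$ have rows $g_e^\top$ for $e\in S$, and let $\Psi$ have rows $\phi(x,y)^\top$. Put $A=\Psi(\Id+G^\top G)^{-1}G^\top$. Regard $u,z,\xi,\hat u,W,\delta$ as vectors indexed by $S$. Then $M=A(u+z)$ has the law of $M_S$, and the procedure outputs $\pi(\hat M)$ with $\hat M=A\hat u=M+A\xi$. Since $u$ and $z$ are independent, both $\sum_eA_{ye}^2$ and the variance of $(Au)_y$ are at most $s_y^2$.

Let $\mathcal D$ contain all counts, labels and added noise. The gradient of the log posterior density is $-\theta+G^\top W$. Its posterior mean is zero, by integration by parts. Adding $G^\top\E[u\mid\mathcal D]$ to both sides of $\E[\theta\mid\mathcal D]=G^\top\E[W\mid\mathcal D]$ and solving for $\E[\theta\mid\mathcal D]$ gives
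\[
\bar r\doteq\E[r\mid\mathcal D]=A\,\E[u+W\mid\mathcal D].
\]
The entries of $S$ are independent given $\theta$, so $\E[W\mid\theta,\hat u]=\hat u-u+\delta$. Hence $\E[r\mid\hat u]=\hat M+\E[A\delta\mid\hat u]$.

If the cap were ignored, the gain on $x$ would therefore equal $\E[\Phi(\hat M)+\ip{\pi(\hat M)}{A\delta}]$. Outputting $\pi_0$ on $\Omega^c$ loses at most $\E\Phi(\one_{\Omega^c}\bar r)$. Also $\Phi(\hat M)\ge\Phi(M)+\ip{\pi(M)}{A\xi}$, by the definition of $\Phi$.

Each of the three vectors $X\in\{-A\xi,\,-A\delta,\,\one_{\Omega^c}\bar r\}$ is balanced and satisfies $\|X_y\|_k\le CL^{-1/3}s_y$. For the first two, use \eqref{mz} given $\theta$, together with Lemma \ref{score}. For the third, the same tools give
\[
\|\one_{\Omega^c}\bar r_y\|_k\le\Pr(\Omega^c)^{1/(2k)}\,\|(Au+AW)_y\|_{2k}\le CL^{-1}L^{1/2}s_y .
\]

Set $a=\varepsilon/(5\ell_+)$ and $L=\lceil CK^{3/k}\ell_+^6\varepsilon^{-3}\rceil$ with $C$ large. Lemma \ref{stable}(b) then gives $\E\Phi(X/a)\le2V_x(S)$ for all three vectors. By convexity, also $\E\Phi(X)\le2aV_x(S)$. Using Lemma \ref{stable}(a) at $\hat M$ and then at $M$, the gain on $x$ is at least
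\[
(1-a\ell_+)\,\E\Phi(\hat M)-4aV_x(S)\ \ge\ (1-2a\ell_+-6a)V_x(S)\ \ge\ (1-\varepsilon)V_x(S).
\]
Sum over prompts. The number of labels is at most $2L|S|\le CK^\eta\varepsilon^{-3}|S|$.
\end{proof}

\end{document}
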